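# Shift-Aware Exploration and the Minimax Regret of Switching Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed bandits over $T$ rounds, where the learner competes with the best sequence of arms having at most $L$ constant segments. The best known upper bound exceeds the lower bound $\sqrt{KLT}$ by a factor $\sqrt{\ln(KT/L)}$, even when $L$ is known and the losses are fixed in advance. A logarithmic gap has been open since Auer et al. (2002), and we close it. We propose Shift-Aware INF (SA-INF), which runs one likelihood-ratio detector per arm and restores an arm's sampling probability when its detector fires. Against an oblivious adversary, its expected regret is at most $12\sqrt{KLT}$. Against an adaptive adversary, we prove that the full logarithmic factor is necessary for every $L\ge2$. Together these results determine the minimax switching regret in both settings up to absolute constants.

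## 1 Introduction

In the switching bandit problem, a learner repeatedly picks an arm, sees only that arm's loss, and must follow a best arm that changes at unknown times. Auer et al. (2002) gave the algorithm Exp3.S, with regret $O(\sqrt{KLT\ln(KT)})$. Their lower bound for a fixed arm implies a lower bound of order $\sqrt{KLT}$. Audibert and Bubeck (2010) removed the logarithm for $L=1$ and oblivious adversaries with the Implicitly Normalized Forecaster (INF). Their bound for switching comparators still contains $\ln(KT/L)$.

Both standard ways of handling shifts pay a logarithm. Exp3.S keeps each probability above a small floor. An arm that becomes good must then double its probability logarithmically many times, and each doubling costs the same regret. Methods based on change detection discard data after an alarm, so they use a logarithmic threshold to make false alarms rare.

Our approach resembles an idea of Bui et al. (2026) for Q-learning. They leave the stationary learner running, monitor the likelihood of its observations, and increase exploration at the state-action pairs where that likelihood suggests a shift. We apply a similar design to bandits, without using any of their theorems. The useful feature is that a local increase in exploration is cheap. Our detectors earn its cost before they fire, so false alarms need not be rare.

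| Method | Regret | Allows switches | Arbitrary losses | No logarithm |
|---|---|:-:|:-:|:-:|
| Exp3.S | $\sqrt{KLT\ln(KT)}$ | ✓ | ✓ | ✗ |
| INF, exponential weights | $\sqrt{KLT\ln(KT/L)}$ | ✓ | ✓ | ✗ |
| INF, polynomial weights | $\sqrt{KT}$ | ✗ | ✓ | ✓ |
| AdSwitch (Auer et al., 2019) | $\sqrt{KLT\ln T}$ | ✓ | ✗ | ✗ |
| SA-INF | $\sqrt{KLT}$ | ✓ | ✓ | ✓ |

*Table 1: Guarantees against oblivious losses, up to constants. AdSwitch does not need to know $L$. The other switching methods do.*

Our contributions are the following.

- We propose SA-INF, which uses $O(K)$ memory and never restarts.
- We prove that its regret against an oblivious adversary is at most $12\sqrt{KLT}$ (Theorem 4.1). This also covers piecewise-stationary stochastic bandits, with no condition on gaps or segment lengths.
- We prove that an adaptive adversary forces regret of order $\min\{T,\sqrt{KLT\ln(KT/L)}\}$ (Theorem 4.3). This matches the known upper bound.

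## 2 Preliminary

Let $K\ge2$ and $1\le L\le T$. In round $t$, the adversary chooses $\ell_t\in[0,1]^K$ and the learner simultaneously chooses $A_t\in[K]$. The learner observes $\ell_t(A_t)$. Let $\mathcal U_L$ be the set of sequences in $[K]^T$ with at most $L-1$ changes. The regret is

$$
\mathrm{Regret}(T)=\mathbb E\Big[\sum_{t=1}^T\ell_t(A_t)-\min_{u\in\mathcal U_L}\sum_{t=1}^T\ell_t(u_t)\Big].
$$

### 2.1 Switching bandits with an oblivious adversary

An oblivious adversary draws all the losses before play, independently of the learner's randomness. Write $R^{\rm obl}(K,L,T)$ for the minimax regret in this setting.

### 2.2 Switching bandits with an adaptive adversary

An adaptive adversary chooses $\ell_t$ using $A_1,\dots,A_{t-1}$ and private randomness. Write $R^{\rm ada}(K,L,T)$ for the minimax regret. Audibert and Bubeck (2010) proved that, for an absolute constant $C$,

$$
R^{\rm ada}(K,L,T)\le C\sqrt{KLT\ln(KT/L)}.\tag{1}
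$$

See also Neu (2015).

## 3 Shift-Aware INF

The algorithm has one parameter $\theta\ge1$. Its learning rate is $\eta=2/(\theta\sqrt K)$. It maintains a distribution $p_t$ on the arms and a statistic $W_t(j)\in[0,\theta)$ for each arm $j$.

In each round it draws, independently, a proposal $M_t\sim p_t$, a uniform arm $J_t$, a fair mode $C_t\in\{\text{learn},\text{test}\}$, and wake-up coins $Z_{t,j}\sim\mathrm{Bernoulli}(1/\theta)$ for $j\in[K]$.

**The base learner** is INF with the $1/2$-Tsallis entropy. It uses only the learning rounds:

$$
\hat\ell_t(k)=\frac{2\ell_t(k)\,\mathbb I[C_t=\text{learn},\,M_t=k]}{p_t(k)},\qquad
q_t(k)=\big(p_t(k)^{-1/2}+\eta\hat\ell_t(k)-\lambda_t\big)^{-2}.\tag{2}
$$

Here $\lambda_t$ is the unique number for which every bracket is positive and $\sum_kq_t(k)=1$.

**The detector** of arm $J_t$ compares that arm with the base learner through the score

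$$
Y_t=\begin{cases}\ell_t(M_t)-\tfrac12,&C_t=\text{learn},\\[2pt] \tfrac12-\ell_t(J_t),&C_t=\text{test}.\end{cases}\tag{3}
$$

For binary losses, $Y_t$ is a positive multiple of a log-likelihood ratio. The numerator gives the arm mean loss $\frac12-\delta$ and the base learner mean loss $\frac12+\delta$, and the denominator swaps these means. The detector accumulates scores as in CUSUM (Page, 1954), except that it sleeps at zero until its coin wakes it. The analysis assumes no stochastic model for the losses.

**The lift** is the response to an alarm on arm $j$. If $q(j)\ge1/K$, then $\mathrm{Lift}(q,j)=q$. Otherwise $\mathrm{Lift}(q,j)=q'$, where

$$
q'(j)=1/K,\qquad q'(k)=\big(q(k)^{-1/2}+\nu\big)^{-2}\quad(k\ne j),\tag{4}
$$

and $\nu>0$ is the unique number for which $q'$ sums to one.

> **Algorithm 1: SA-INF**
>
> Initialize $p_1$ to be uniform and $W_1\equiv0$. For $t=1,2,\dots$:
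>
> 1. Draw $M_t,J_t,C_t$ and $(Z_{t,j})_j$.
> 2. Set $B_t=1$ (awake) if $W_t(J_t)>0$ or $Z_{t,J_t}=1$. Otherwise set $B_t=0$.
> 3. Play $A_t=J_t$ if $B_t=1$ and $C_t=\text{test}$. Otherwise play $A_t=M_t$.
> 4. Compute $q_t$ by (2), and set $W_{t+1}=W_t$.
> 5. If $B_t=1$, let $w=W_t(J_t)+Y_t$. Set $W_{t+1}(J_t)=w\,\mathbb I[0<w<\theta]$, and raise an alarm if $w\ge\theta$.
> 6. Set $p_{t+1}=\mathrm{Lift}(q_t,J_t)$ after an alarm, and $p_{t+1}=q_t$ otherwise.

The score $Y_t$ is defined in every round, and it is observed whenever the algorithm uses it.

**Remark 3.1 (Comparison with restarting).** The conditional mean of $B_tY_t$ equals the expected loss saved by running the detector. A detector that fires has therefore been credited with savings of at least $\theta$. A lift adds at most $\theta$ to the base learner's regret bound. The two terms cancel, so we never need to bound the number of alarms.

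## 4 Theoretical analysis

We first bound the regret on every interval.

**Theorem 4.1.** *Fix $\theta\ge1$ and a loss sequence. For every interval $\mathcal I$ and every arm $i$, Algorithm 1 satisfies*

$$
\mathbb E\sum_{t\in\mathcal I}\big(\ell_t(A_t)-\ell_t(i)\big)\le K(6\theta+3)+\frac{5|\mathcal I|}{\theta}.\tag{5}
$$

*With $\theta=\max\{1,\sqrt{T/(KL)}\}$, its regret against every oblivious adversary is at most $12\sqrt{KLT}$. Consequently,*

$$
\tfrac1{40}\min\{T,\sqrt{KLT}\}\le R^{\rm obl}(K,L,T)\le12\min\{T,\sqrt{KLT}\}.
$$

**Remark 4.2.** Suppose the losses are stochastic and the arm with the best mean changes at most $L-1$ times, at times fixed in advance. The sequence of best arms then lies in $\mathcal U_L$, so the expected dynamic regret is at most $12\sqrt{KLT}$. Also, for $n\ge K$, the choice $\theta=\sqrt{n/K}$ gives regret at most $14\sqrt{Kn}$ on every window of length $n$, however late the window begins.

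The proof uses obliviousness because an arm's losses must not react to whether its detector is awake. The next result shows that no algorithm can avoid this restriction.

**Theorem 4.3.** *There is an absolute constant $c>0$ such that, for all $K\ge2$ and $2\le L\le T$,*

$$
R^{\rm ada}(K,L,T)\ge c\min\Big\{T,\sqrt{KLT\ln(KT/L)}\Big\}.
$$

The proof of Theorem 4.1 splits an interval at the first alarm of the comparator arm. Before that alarm, each unit of accumulated score gives the detector another chance to wake up and stay awake until it fires. After the alarm, the arm starts with probability at least $1/K$, and the usual INF analysis applies. The proof of Theorem 4.3 uses adversaries that redraw or erase an arm's advantage as soon as the learner samples it. Details are in Appendix A.

**Remark 4.4.** By (1), Theorem 4.3 is tight up to a constant. The two settings already differ with two arms and one switch, where the minimax regrets are $\Theta(\sqrt T)$ and $\Theta(\sqrt{T\ln T})$.

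## 5 Related work

**Switching regret with bandit feedback.** The closest upper bounds are those of Auer et al. (2002), Audibert and Bubeck (2010) and Neu (2015), which build on expert tracking (Herbster and Warmuth, 1998). Our base learner and its one-step inequality are standard (Audibert and Bubeck, 2010; Zimmert and Seldin, 2021). Adapting to an unknown $L$ is a separate question. It is studied by Auer et al. (2019) for stochastic losses, by Marinov and Zimmert (2021) for adaptive adversaries, and by Zhang (2026) for oblivious adversaries.

Whether adaptive adversaries force a factor $\sqrt{\ln K}$ when $L=1$ is a question that goes back to Audibert and Bubeck (2010). We prove the case we need in Lemma A.6 and claim no priority for that ingredient. The logarithm in the horizon comes from Lemma A.5.

**Exploration driven by change detection.** Garivier and Moulines (2011) analyze forgetting in stochastic bandits. Allesiardo et al. (2017), Liu et al. (2018), Besson et al. (2022) and Gerogiannis et al. (2026) combine a detector with resets. We share the alternative response, a local increase in exploration, with Bui et al. (2026). Skipping observations while a CUSUM statistic is low is due to Banerjee and Veeravalli (2013). Exploration in bursts also arises with switching costs; see Cesa-Bianchi et al. (2026). Lemma A.1 uses the classical ladder points of a walk. The new steps are the use of a sleeping detector on arbitrary losses and the cancellation in Remark 3.1.

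## 6 Conclusion and Discussion

The logarithm in switching bandit regret can be removed against oblivious adversaries and is necessary against adaptive ones. The optimal oblivious rate comes from detectors that pay for the exploration they trigger.

SA-INF is tuned with $T/L$, and its guarantee holds in expectation. We do not show that one algorithm attains the log-free rate for all $L$ at once. The adaptive lower bound uses the comparator chosen in hindsight, as does (1), and its constant is not optimized.

## A Proofs

### A.1 Notations

**Notation for the upper bound.** The losses are fixed. Generate $M_t$ from $p_t$ and a fresh uniform variable $U_t$. All the variables $U_t,J_t,C_t,Z_{t,j}$ are then independent. Let $\mathcal F_t$ be generated by those of rounds $1,\dots,t$, and let $a_t$ indicate an alarm in round $t$. Define

$$
r_t(i)=\langle p_t,\ell_t\rangle-\ell_t(i),\qquad F_i(p)=\sum_k\sqrt{p(k)}+\frac1{\sqrt{p(i)}}.
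$$

Averaging over $C_t$ and $M_t$ gives

$$
\mathbb E\big[Y_t\,\mathbb I[J_t=i]\mid\mathcal F_{t-1}\big]=\frac{r_t(i)}{2K},\qquad
\mathbb E\big[\ell_t(A_t)+B_tY_t\mid\mathcal F_{t-1}\big]=\langle p_t,\ell_t\rangle.\tag{6}
$$

For the second identity, condition also on $J_t$ and $B_t$. If $B_t=1$, the mean loss is $\langle p_t,\ell_t\rangle-r_t(J_t)/2$ and the mean score is $r_t(J_t)/2$. If $B_t=0$, the learner plays $M_t$.

**Notation for the lower bound.** We use gains $g_t(i)\in\{-1,0,1\}$ and set $\ell_t(i)=(1-g_t(i))/2$. Regret in losses is half of regret in gains. For a game of $n$ rounds, put $\rho=n/K$. The symbol $\rho_0$ denotes a sufficiently large absolute constant.

### A.2 Useful Lemmas

**Lemma A.1 (Score before an alarm).** *Run one detector, from any state in $[0,\theta)$, on fixed scores $y_1,\dots,y_N\le1$ with independent $\mathrm{Bernoulli}(1/\theta)$ wake-up coins. Let $\kappa$ be the step of its first alarm, or $N$ if there is none. Then $\mathbb E\sum_{k\le\kappa}y_k\le2\theta+1$. The sum includes the steps at which the detector sleeps.*

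**Lemma A.2 (Earnings of the detectors).** *For every interval $\mathcal I$,*

$$
\mathbb E\sum_{t\in\mathcal I}B_tY_t\ge\theta\,\mathbb E\sum_{t\in\mathcal I}a_t-K(\theta+1)-\frac{|\mathcal I|}\theta.
$$

**Lemma A.3 (One step of the base learner).** *For every round $t$ and arm $i$,*

$$
\eta\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_t(i)\big)\le F_i(p_t)-F_i(p_{t+1})+\eta^2\sum_kp_t(k)^{3/2}\hat\ell_t(k)^2+\frac{2a_t}{\sqrt K}.
$$

**Lemma A.4 (Auer et al., 2002, Theorem 5.1).** *For all $K\ge2$ and $n\ge1$, there is a randomized oblivious adversary on $n$ rounds against which every learner has expected regret at least $\frac1{20}\min\{n,\sqrt{Kn}\}$ to the best fixed arm.*

**Lemma A.5 (Logarithm in the horizon).** *If $\rho\ge\rho_0$, there is an adaptive adversary on $n$ rounds against which every learner has expected regret at least $\frac1{64}\sqrt{Kn\ln\rho}$ to the best sequence with at most two segments.*

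**Lemma A.6 (Logarithm in the number of arms).** *If $K\ge\rho\ge\rho_0$, there is an adaptive adversary on $n$ rounds against which every learner has expected regret at least $c_1\min\{n,\sqrt{Kn\ln K}\}$ to the best fixed arm. Here $c_1>0$ is absolute.*

### A.3 Proof of Theorem 4.1

Fix $\mathcal I=[t_1,t_2]$ and an arm $i$. Let $\sigma$ be the first round of $\mathcal I$ in which detector $i$ raises an alarm, or $t_2$ if there is none. This is a stopping time.

**Up to the first alarm.** Condition on all the variables of Section A.1 except the coins $(Z_{t,i})_{t\in\mathcal I}$. Define a shadow run that uses the same variables but, from round $t_1$ on, omits the lifts triggered by detector $i$.

The update (2), the scores (3) and the other detectors depend on detector $i$ only through its lifts. The losses are fixed. Hence the scores $\tilde Y_t$ of the shadow run are deterministic under our conditioning.

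The real and shadow runs have the same scores through round $\sigma$. Until then, the real detector $i$ is therefore run on the fixed sequence $(\tilde Y_t:t\in\mathcal I,\ J_t=i)$ with independent coins. Lemma A.1 gives

$$
\mathbb E\sum_{t=t_1}^\sigma Y_t\,\mathbb I[J_t=i]\le2\theta+1.
$$

Since $\{t\le\sigma\}\in\mathcal F_{t-1}$, the first identity in (6) yields

$$
\mathbb E\sum_{t=t_1}^\sigma r_t(i)\le2K(2\theta+1).\tag{7}
$$

**After the first alarm.** If $\sigma<t_2$, then $p_{\sigma+1}(i)\ge1/K$, so $F_i(p_{\sigma+1})\le2\sqrt K$. Also $F_i\ge0$, and

$$
\mathbb E[\hat\ell_t\mid\mathcal F_{t-1}]=\ell_t,\qquad
\mathbb E\Big[\sum_kp_t(k)^{3/2}\hat\ell_t(k)^2\,\Big|\,\mathcal F_{t-1}\Big]\le2\sum_k\sqrt{p_t(k)}\le2\sqrt K.
$$

Sum Lemma A.3 over $\sigma<t\le t_2$, take expectations, and divide by $\eta=2/(\theta\sqrt K)$. This gives

$$
\mathbb E\sum_{t=\sigma+1}^{t_2}r_t(i)\le K\theta+\frac{4|\mathcal I|}\theta+\theta\,\mathbb E\sum_{t\in\mathcal I}a_t.\tag{8}
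$$

**Combining the bounds.** By the second identity in (6), the left side of (5) equals

$$
\mathbb E\sum_{t\in\mathcal I}r_t(i)-\mathbb E\sum_{t\in\mathcal I}B_tY_t.
$$

Substitute (7), (8) and Lemma A.2. The alarm terms cancel, and (5) follows.

For an oblivious adversary, condition on the losses and apply (5) to each segment of the best comparator. If $KL\le T/121$, the regret is at most $11\sqrt{KLT}+3KL\le12\sqrt{KLT}$. Otherwise it is at most $T\le11\sqrt{KLT}$.

For the lower bound, use independent copies of Lemma A.4 on $L$ blocks of length $\lfloor T/L\rfloor\ge T/(2L)$. Give all arms equal losses in the remaining rounds. ∎

### A.4 Proof of Theorem 4.3

We first show that, for every $n$, some adversary forces regret at least

$$
c_2\min\{n,\sqrt{Kn\ln(Kn)}\}\tag{9}
$$

in $n$ rounds against comparators with at most two segments, where $c_2>0$ is absolute. Note that $\ln(Kn)=\ln\rho+2\ln K$. There are three cases.

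- If $\rho<\rho_0$, Lemma A.4 gives regret at least $n/(20\sqrt{\rho_0})$.
- If $\rho\ge\max\{\rho_0,K\}$, then $\ln(Kn)\le3\ln\rho$, and Lemma A.5 applies.
- If $\rho_0\le\rho<K$, then $\ln(Kn)\le3\ln K$, and Lemma A.6 applies.

Now take $L'=\lfloor L/2\rfloor$ blocks of length $n=\lfloor T/L'\rfloor$. Run a fresh copy of this adversary in each block, and give all arms equal losses afterwards. The bound (9) holds in each block conditionally on the past. Concatenating the best comparators of the blocks, and extending the last segment to round $T$, gives a sequence in $\mathcal U_L$.

The total regret is therefore at least $L'$ times (9). The theorem follows from $L'\ge L/3$, $L'n\ge T/2$ and $n\ge T/L$. ∎

### A.5 Proof of Lemma A.1

Let $S_k=y_1+\dots+y_k$, with $S_0=0$. We claim that, for every integer $m\ge0$,

$$
\mathbb P(S_\kappa\ge\theta+1+m)\le(1-1/\theta)^m.\tag{10}
$$

This is immediate if $m=0$ or if $S$ never reaches $\theta+m$. Otherwise let $k^*$ be the first index with $S_{k^*}\ge\theta+m$.

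For $j=1,\dots,m$, let $k_j$ be the largest index in $\{0,\dots,k^*\}$ with $S_{k_j}\le j$. Then $k_j<k^*$. Since $S_{k_j+1}\le j+1$, we have $k_1<\dots<k_m$. These indices do not depend on the coins, and they satisfy

$$
S_k-S_{k_j}>0\quad\text{for }k_j<k\le k^*,\qquad S_{k^*}-S_{k_j}\ge\theta.
$$

Suppose the coin of step $k_j+1$ equals one and no alarm has occurred earlier. The detector is awake at that step. By induction, until it fires, its value $w$ at each step $k\in(k_j,k^*]$ is at least $S_k-S_{k_j}>0$. So it stays awake and fires by step $k^*$.

Thus, if any of these $m$ coins equals one, then $\kappa\le k^*$ and $S_\kappa<\theta+m+1$. This proves (10). Summing over $m$ gives $\mathbb E(S_\kappa-\theta-1)_+\le\theta$. ∎

### A.6 Proof of Lemma A.2

Define $\Psi_t=\sum_j(W_t(j)+1)\,\mathbb I[W_t(j)>0]$, which lies in $[0,K(\theta+1)]$. We claim that

$$
B_tY_t\ge\Psi_{t+1}-\Psi_t+\theta a_t-Z_{t,J_t}.\tag{11}
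$$

If $B_t=0$, both sides are zero. Suppose $B_t=1$, and write $W=W_t(J_t)$ and $w=W+Y_t$.

Either $W>0$ or $Z_{t,J_t}=1$. So the contribution of arm $J_t$ to $\Psi_t$, plus $Z_{t,J_t}$, is at least $W+1$.

Its contribution to $\Psi_{t+1}$, plus $\theta a_t$, equals $0$ if $w\le0$, equals $w+1$ if $0<w<\theta$, and equals $\theta$ if $w\ge\theta$. Since $w\ge-1$, this is at most $w+1$ in every case.

The right side of (11) is therefore at most $w-W=Y_t$. Sum (11) over $\mathcal I$ and use $\mathbb EZ_{t,J_t}=1/\theta$. ∎

### A.7 Proof of Lemma A.3

Drop the index $t$, and write coordinates as subscripts. Put $D=\sum_k(\sqrt{p_k}-\sqrt{q_k})^2/\sqrt{p_k}$. By (2), $\eta\hat\ell_k=q_k^{-1/2}-p_k^{-1/2}+\lambda$. Therefore

$$
\eta(\langle q,\hat\ell\rangle-\hat\ell_i)=\sum_k\Big(\sqrt{q_k}-\frac{q_k}{\sqrt{p_k}}\Big)-\frac1{\sqrt{q_i}}+\frac1{\sqrt{p_i}}=F_i(p)-F_i(q)-D.
$$

We have $\hat\ell_k\ge0$ and $p_k-q_k\le2\sqrt{p_k}(\sqrt{p_k}-\sqrt{q_k})$. The AM–GM inequality then gives

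$$
\eta\langle p-q,\hat\ell\rangle\le D+\eta^2\sum_kp_k^{3/2}\hat\ell_k^2.
$$

After adding these two displays, it remains to show that a lift increases $F_i$ by at most $2/\sqrt K$.

Consider a lift of arm $j$ as in (4). Convexity of $x\mapsto x^{-2}$ gives $q_k-q'_k\ge2\nu(q'_k)^{3/2}$ for $k\ne j$. The $K-1$ numbers $q'_k$ with $k\ne j$ have mean $1/K$. By Jensen's inequality,

$$
\frac1K\ge\sum_{k\ne j}(q_k-q'_k)\ge2\nu(K-1)K^{-3/2}\ge\frac\nu{\sqrt K}.
$$

Thus $\nu\le1/\sqrt K$. Only coordinate $j$ grows, so $\sum_k\sqrt{q_k}$ increases by at most $1/\sqrt K$. The term $q_i^{-1/2}$ increases by at most $\nu$. ∎

### A.8 Proof of Lemma A.5

Set

$$
\gamma=\frac1K\sqrt{\frac{\ln\rho}\rho},\qquad X=\frac1\gamma\ln\frac1{16K\gamma},\qquad\Phi(x)=e^{\gamma x}-1.
$$

For $\rho\ge\rho_0$, we have $\gamma\le1$, $\sqrt{\rho\ln\rho}\ge2$ and $X\ge\frac K4\sqrt{\rho\ln\rho}$.

**The adversary.** Arm $K$ always has gain zero. Each arm $i<K$ has a state $x\ge0$, initially zero, and runs through its own sequence of epochs.

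An epoch that starts in state $x$ draws a sign $\xi\in\{-1,1\}$ with mean $-b$, where $b=e^{-\gamma x}/8$. Each pair of an arm and an epoch number has its own independent uniform variable for this draw. The arm's gain is $\xi$ throughout the epoch. The epoch ends after the first round in which one of the following holds:

1. the learner pulls the arm;
2. the epoch has lasted $\lceil8b/\gamma\rceil$ rounds;
3. the game ends.

If the epoch lasted $\tau$ rounds, the state becomes $x'=\max\{0,x+\xi\tau\}$. If $x'\ge X$, the arm retires and has gain zero from then on.

**One epoch.** Fix an arm and an epoch number. Condition on the learner's random seed and on all of the adversary's uniform variables except the one for this epoch. The sign cannot affect the learner, or any other arm, before the epoch ends. So the conditioning determines whether the epoch occurs, its starting state $x$, its length $\tau$ and how it ends. The sign still has mean $-b$.

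Put $v=\gamma\tau$. Then $v\le8b+\gamma\le2$, so $\sinh v\le2v$. Since $\Phi$ is increasing,

$$
\mathbb E[\Phi(x')-\Phi(x)]\ge e^{\gamma x}(\cosh v-1-b\sinh v)\ge\frac{v^2}{16b}-\frac v4.
$$

Let $G$ be the learner's gain from this arm during the epoch.

- If the epoch ends with a pull, then $\mathbb EG=-b$. Since $v^2/(16b)+b\ge v/2$, we get $\mathbb E[\Phi(x')-\Phi(x)-G]\ge v/4$.
- If it reaches its time limit without a pull, then $G=0$ and $v\ge8b$. The same bound holds.
- Otherwise it is cut short by the end of the game, and $G=0$. The bound holds with $v/4-b\ge v/4-1/8$ in place of $v/4$. This happens at most once per arm.

**Summing over epochs.** Let $x_i$ be the final state of arm $i$. Let $n_i$ be the total length of its epochs, and $G_i$ the learner's total gain from it. Then

$$
\mathbb E[\Phi(x_i)-G_i]\ge\frac\gamma4\mathbb En_i-\frac18.
$$

Every epoch starts below $X$ and lasts at most $2/\gamma$ rounds, so $x_i\le X+2/\gamma$. Hence $\Phi(x_i)\le\gamma x_ie^{\gamma x_i}\le x_i/(2K)$. Also, either $x_i\ge X$ or $n_i=n$. It follows that

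$$
\mathbb E\Big[\frac{x_i}K-G_i\Big]\ge\mathbb E\Big[\frac{x_i}{2K}+\frac{\gamma n_i}4\Big]-\frac18\ge\min\Big\{\frac X{2K},\frac{\gamma n}4\Big\}-\frac18\ge\frac{\sqrt{\rho\ln\rho}}{16}.
$$

The state $x_i$ is the total gain of arm $i$ over a suffix of the game, possibly empty. A comparator can play arm $K$ before this suffix and arm $i$ during it. The best comparator with at most two segments thus gains at least $\max_ix_i\ge\sum_{i<K}x_i/K$.

Summing over the $K-1\ge K/2$ arms gives regret at least $\frac1{32}\sqrt{Kn\ln\rho}$ in gains, and half of that in losses. ∎

### A.9 Proof of Lemma A.6

**The adversary.** Use $N=\lfloor n/w\rfloor$ blocks of length $w=\lfloor K/8\rfloor$, followed by zero gains. In each block, each arm receives an independent fair sign. Its gain equals that sign up to and including its first pull in the block, and is zero for the rest of the block. The learner's expected gain is zero.

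**Revealed gains.** Call a pair of an arm and a block *touched* if the arm is pulled in that block. Let $R_i$ be the total gain of arm $i$ over its touched blocks.

Whether and when an arm is first pulled in a block does not depend on its sign in that block. So $R_i$ is a sum of $N$ martingale differences bounded by $w$. The average $\Gamma=\frac1K\sum_i|R_i|$ therefore satisfies $\mathbb E\Gamma\le w\sqrt N$.

At most $Nw\le NK/8$ pairs are touched, so at most $K/4$ arms have fewer than $N/2$ untouched blocks. At most $K/4$ arms have $|R_i|>4\Gamma$. Call the remaining arms *good*. There are at least $K/2$ of them.

**Hidden gains.** Condition on the learner's seed, actions and observations. This fixes every $R_i$ and the set of good arms. The signs of the untouched pairs remain independent and fair. Set

$$
h=\min\big\{\lceil N/2\rceil,\lfloor\log_{11}(K/2)\rfloor\big\},\qquad d=\big\lfloor\lceil N/2\rceil/h\big\rfloor\ge\frac N{4h}.
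$$

Since $N\ge\rho$ and $K\ge\rho$, we have $h\ge6400$ when $\rho_0$ is large enough.

For a good arm $i$, let $H_i$ be the sum of its first $hd$ untouched signs. Split these signs into $h$ groups of size $d$. A group sum is symmetric, with second moment $d$ and fourth moment at most $3d^2$. By the Paley–Zygmund inequality, it is at least $\sqrt d/2$ with probability at least $3/32>1/11$.

Thus $H_i\ge h\sqrt d/2\ge\sqrt{hN}/4$ with probability at least $11^{-h}\ge2/K$. By independence, this holds for some good arm with probability at least $1/2$. Any fixed good arm has $\mathbb E|H_i|\le\sqrt N$, so

$$
\mathbb E\max_{i\text{ good}}H_i\ge\frac{\sqrt{hN}}8-\sqrt N.
$$

By Jensen's inequality, the remaining untouched signs cannot decrease the expected maximum gain. Removing the conditioning, the expected gain of the best arm is at least

$$
w\Big(\frac{\sqrt{hN}}8-\sqrt N\Big)-4\,\mathbb E\Gamma\ge w\sqrt N\Big(\frac{\sqrt h}8-5\Big)\ge\frac{w\sqrt{hN}}{16}.
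$$

Finally, $w\ge K/16$, $wN\ge n/2$, and $h$ is at least a constant multiple of $\min\{N,\ln K\}$. The last expression is therefore at least a constant multiple of $\min\{n,\sqrt{Kn\ln K}\}$. ∎
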